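# Fitting Arbitrary Binary Labels with Layer-wise Kernel Dependence Networks Takes Polylogarithmically Many Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kernel Dependence Network (KNet) can approach the global optimum of the Hilbert Schmidt Independence Criterion (HSIC) when every layer applies the infinite feature map of a Gaussian kernel. The implemented network uses finitely many random Fourier features, drawn after each layer has been solved. We determine how many are needed in the worst case, up to the exponent of a logarithm, for two classes, exact real arithmetic and unrestricted bandwidths. With 156 features per layer, a specially designed forward pass of depth $O(\log^3(n/\epsilon))$ reaches normalized HSIC $1-\epsilon$ on any $n$ distinct samples, with probability $1-\epsilon$. Conversely, on randomly labeled uniform samples from a circle, every layer-wise rule with at most $c(\log n)^{1/4}$ features, split equally among the layers, has expected HSIC tending to zero. This lower bound is caused by the order of training. If a bandwidth may be chosen after its features are drawn, two layers of two features suffice.

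## 1 Network Model

Consider samples $x_1,\dots,x_n\in\mathbb R^d$ with labels $y\in\{\pm1\}^n$, and let $H$ be the $n\times n$ centering matrix. In the KNet of Wu et al. [1], layer $l$ has a weight matrix $W_l$ with $q_l$ orthonormal columns and a Gaussian kernel of bandwidth $\sigma_l$. Its output is computed with Random Fourier Features (RFF) [3]. We use the paired form with $m$ frequencies, hence $2m$ features:

$$
\phi_l(r)=\frac1{\sqrt m}(\cos\theta,\sin\theta),\qquad \theta=\frac{\Omega_lW_l^Tr}{\sigma_l},\qquad W_l^TW_l=I. \tag{1}
$$

The matrix $\Omega_l\in\mathbb R^{m\times q_l}$ has independent standard normal entries. The network is $\phi=\phi_L\circ\dots\circ\phi_1$, and $R_L$ is the matrix with rows $\phi(x_i)$. For two classes, the normalized HSIC [4] of the output is

$$
\mathcal H_L=\frac{\|R_L^THy\|_2^2}{\|R_L^THR_L\|_F\,\|Hy\|_2^2}\in[0,1], \tag{2}
$$

which we set to 0 if the denominator vanishes.

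In [1], each layer is solved through the kernel trick, and the features are drawn afterwards. We keep this order and allow any method of solving the layer.

**Definition.** A *layer-wise rule* chooses $(q_l,W_l,\sigma_l)$ as a measurable function of the labeled data and of $\Omega_1,\dots,\Omega_{l-1}$. The matrix $\Omega_l$ is then drawn afresh.

The definition covers the iterative spectral method of [1] and the class-mean weights of [2], with bandwidths tuned on the exact kernel. It also covers rules that plan many layers ahead with unlimited computation. The resulting networks are finite relatives of the rainbow networks of Guth et al. [5], whose neurons are sampled with learned covariances.

## 2 Theoretical Limits of Kernel Dependence Networks

**Background.** Theorem 1 of [1] provides weights and bandwidths whose HSIC converges to the optimum, and [2] shows that two layers already come arbitrarily close. Both results use the infinite feature map. We ask how small the total size $mL$ can be made.

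Earlier memorization results do not answer this question. For separated samples, ReLU networks need $\tilde\Theta(\sqrt n)$ parameters [6]. Periodic activations need only constantly many [7, 8], but those constructions tune an enormous frequency to high precision. A layer-wise rule cannot tune even its leading digit, because Eq. (1) multiplies it by a Gaussian that the rule has not yet seen.

Nevertheless, a tuned frequency can be synthesized from a few random ones. This gives our first theorem, proved in App. A. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $m\ge78$, $n\ge2$ and $0<\epsilon<1/2$. There is a layer-wise rule with $q_l\le12$ and $L\le C\log^3(n/\epsilon)$ such that, for any $n$ distinct samples containing both classes, the following hold with probability at least $1-\epsilon$:*

*I. $\mathcal H_L\ge1-\epsilon$;*

*II. every $\phi(x_i)$ is closer to the center of its own class than to the other center.*

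The rule first produces exponentially large numbers $t_i$ whose residues modulo $2\pi$ encode the labels. It cannot evaluate $\cos t_i$, but it can obtain the phases $\omega_1t_i$ and $\omega_2t_i$ for random $\omega_1,\omega_2$. After seeing these frequencies, it finds integers with $N_1\omega_1+N_2\omega_2\approx1$. The same combination of the phases, each reduced modulo $2\pi$, has nearly the same residue as $t_i$ and only three quarters as many digits. After $O(\log n)$ rounds the labels can be read off.

Each round must recover an angle from its cosine and sine to about $n$ digits. We do this with the arithmetic-geometric mean, following Brent [10] and [11]. Arithmetic is simulated by Taylor expansion, as in the register networks of Kidger and Lyons [9].

**On Generalization.** No bound on the capacity of the architecture can give a converse. The classical argument for the infinite VC dimension of sinusoids [7] applies once the order of training is changed, as we verify in App. A.

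**Proposition 2.** *Suppose $\sigma_2$ may depend on $\Omega_2$. For any distinct samples containing both classes and any $\epsilon>0$, a network with $m=1$ and $L=2$ achieves $\mathcal H_2\ge1-\epsilon$ almost surely.*

Wu et al. suggest that KNet generalizes through an implicit penalty in its objective. We show that, for small networks, the order of training is itself a regularizer, whatever the objective. Call $f$ a *readout* if it is the sign of an affine function of $\phi(x)$. The nearest-center classifier is an example. Write $\widehat{\rm acc}(f)$ and ${\rm acc}(f)$ for its training and population accuracies. The following theorem is proved in App. B.

**Theorem 3.** *Let $(x_i,y_i)$ be i.i.d., with $x_i$ uniform on the unit circle and any conditional law of $y_i$. Let $p_*$ be the probability of the likelier class. If $mL\le c(\log n)^{1/4}$, then every layer-wise rule satisfies:*

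*I. a readout that beats the trivial accuracy on the training set generalizes, in the sense that*

$$
\mathbb E\sup_f\Big[\widehat{\rm acc}(f)-\max\{{\rm acc}(f),p_*\}\Big]_+\le n^{-c/(mL^2)}; \tag{3}
$$

*II. if the labels are fair coin flips independent of the samples, then*

$$
\mathbb E\,\mathcal H_L\le4\,n^{-c/(mL^2)}. \tag{4}
$$

Both bounds tend to zero, since $mL^2\le c^2\sqrt{\log n}$. No restriction is placed on the bandwidths or on the precision of the weights.

The proof sorts layers by the size of their preactivations. A run of small layers is essentially a polynomial. For this we use Khovanskii's theorem [12], which Karpinski and Macintyre [13] applied to sigmoidal networks. A moderate layer has a short description and preserves anti-concentration. A large layer may encode all the labels, but its random frequencies make its output resemble fresh noise. That step is an analog of the leftover hash lemma [14].

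**Corollary 4.** *Let $d\ge2$, and let $M(n)$ be the least $mL$ for which some layer-wise rule reaches $\mathcal H_L>0.99$ with probability at least $1/2$ on every set of $n$ distinct samples containing both classes. For large $n$,*

$$
c(\log n)^{1/4}\le M(n)\le C(\log n)^3 .
$$

The upper bound is Theorem 1. For the lower bound, such a rule has $\mathbb E\mathcal H_L\ge0.49-o(1)$ on the data of Theorem 3.II.

## 3 Relation to the KNet Experiments

**Settings.** The experiments of [1] use 300 features per layer, stop at HSIC 0.99, and include a randomly labeled dataset. Theorem 1 shows that the feature length never has to grow with $n$. Theorem 3 shows that, at this length, the depth must grow. Table 1 compares the guarantees.

| Feature map | Size | Best HSIC on the worst dataset |
|---|---|---|
| Exact Gaussian [1, 2] | infinite | near optimal |
| RFF, bandwidth chosen after the draw (Prop. 2) | $mL=2$ | near 1 |
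| RFF, layer-wise (Thm. 1) | $m=78$, $L=O(\log^3n)$ | near 1 |
| RFF, layer-wise (Thm. 3) | $mL\le c(\log n)^{1/4}$ | near 0 |

*Table 1: Guarantees for distinct samples in two classes.*

**Scope.** Theorem 1 is an existence result. Its rule uses extreme bandwidths and exact arithmetic, and it differs from the spectral method. Unlike [1], we do not claim that HSIC increases at every layer. Theorem 3 is asymptotic and does not constrain the sample sizes tested in [1]. The correct exponent between $1/4$ and $3$ remains open.

## References

[1] C. Wu, A. Masoomi, A. Gretton, J. Dy. Layer-wise learning of kernel dependence networks. Workshop paper, 2020.

[2] C. Wu, A. Masoomi, A. Gretton, J. Dy. Deep layer-wise networks have closed-form weights. AISTATS, 2022. arXiv:2006.08539.

[3] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[4] C. Cortes, M. Mohri, A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. JMLR, 2012.

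[5] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. arXiv:2305.18512.

[6] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[7] V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

[8] D. Yarotsky. Elementary superexpressive activations. ICML, 2021.

[9] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[10] R. Brent. Fast multiple-precision evaluation of elementary functions. J. ACM, 1976.

[11] J. Borwein, P. Borwein. *Pi and the AGM*. Wiley, 1987.

[12] A. Khovanskii. *Fewnomials*. AMS, 1991.

[13] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. JCSS, 1997.

[14] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.

[15] NIST Digital Library of Mathematical Functions, §19.8 and Eq. 19.12.1.

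## Appendix A: Proofs of Theorem 1 and Proposition 2

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A layer *carries* values $z_1,\dots,z_n$ if $z_i$ is a known affine function of its output at $x_i$, with the same function for every $i$. A *program* of length $k$ is a composition of $k$ polynomial maps $\mathbb R^{12}\to\mathbb R^{12}$ of degree at most 2. We call the coordinates registers. A complex number occupies two registers.

### A.1 Arithmetic and angle recovery

**Lemma A1.**

*(i) Suppose a layer carries $z_i\in\mathbb R^{12}$, and let $\Pi$ be a program of length $k$. For any $\eta,\delta>0$, a layer-wise rule can ensure, with probability at least $1-\delta$, that $k$ layers later the network carries values within $\eta$ of $\Pi(z_i)$.*

*(ii) Suppose a layer carries nonconstant real values $t_i$, and let $Q>0$. The next layer can carry $e^{\mathrm i\omega_1t_i/Q}$ and $e^{\mathrm i\omega_2t_i/Q}$, where $\omega_1,\omega_2$ are fresh standard normal variables.*

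*Proof.* (i) By continuity and a union bound, it suffices to treat $k=1$. Choose $W$ with 12 orthonormal columns whose span contains the coefficient vectors of $z$. Each coordinate of $\Pi(z)$ is then a quadratic polynomial in $u=W^Tr$.

Almost surely, the rows $\omega_j$ of $\Omega$ span $\mathbb R^{12}$, and the matrices $\omega_j\omega_j^T$ span the 78-dimensional space of symmetric matrices. The polynomial is therefore an affine combination of the functions $\omega_j^Tu$ and $(\omega_j^Tu)^2$, with coefficients independent of $\sigma$. Replace these functions by

$$
\sigma\sin(\omega_j^Tu/\sigma)\quad\text{and}\quad2\sigma^2\big(1-\cos(\omega_j^Tu/\sigma)\big).
$$

As $\sigma\to\infty$, the error on the samples tends to zero almost surely, hence in probability. A large enough $\sigma$ can thus be fixed before the draw.

(ii) If $t=a^Tr+b$, take $W=a/\|a\|_2$ and $\sigma=Q/\|a\|_2$. After the draw, multiply by the known constants $e^{\mathrm i\omega_jb/Q}$. ∎

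The next lemma adapts the method of [10, 11] to programs, which cannot divide or branch.

**Lemma A2.** *For $K\ge2$, a program of length $O(\log^2K)$ on ten registers maps $e^{\mathrm i\varphi}$ to within $2^{-K}$ of $\varphi$ whenever $|\varphi|\le\pi-1/K$.*

*Proof.* Put $K'=CK$ and $\kappa=2^{-K'}$. All roots are principal.

*Roots and reciprocals.* For $|1-w|<1$, iterate $v\mapsto v(3-wv^2)/2$ from $v=1$. One iteration takes three quadratic maps. The residual $r=1-wv^2$ becomes $r^2(3+r)/4$, so $|r_j|\le|1-w|^{2^j}$. By continuity in $w$, we have $v_j=w^{-1/2}(1-r_j)^{1/2}$. If $|1-w|\le1-(\pi K)^{-2}$, then $O(\log K')$ steps give $w^{-1/2}$, $w^{1/2}$ and $w^{-1}$ to accuracy $\kappa$.

*Reducing the angle.* For $z=e^{\mathrm i\varphi}$,

$$
e^{\mathrm i\varphi/2}=\tfrac12(1+z)w^{-1/2},\qquad w=|1+z|^2/4\in[(\pi K)^{-2},1].
$$

Five such steps give $e^{\mathrm i\varphi/32}$, which lies in the disc $\mathcal D=\{|z-1|\le1/8\}$.

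*The mean iteration.* For $a,b$ with positive real parts, let

$$
I(a,b)=\int_0^\infty\frac{dt}{\sqrt{t^2+a^2}\sqrt{t^2+b^2}} .
$$

We use the classical formulas [11, 15], continued analytically from positive arguments:

$$
I(a,b)=I\Big(\frac{a+b}2,\sqrt{ab}\Big),\qquad I(a,a)=\frac\pi{2a},\qquad I(1,b)=\log\frac4b+O(|b|)\ \ (b\to0).
$$

Let $(a_j,b_j)$ be the iterates of $(a,b)\mapsto((a+b)/2,\sqrt{ab})$ from $(1,\kappa e^{\mathrm i\varphi/32})$. Let $(A_j,B_j)$ be the iterates from $(1,\kappa)$, which are constants. The program stores $\alpha_j=a_j/A_j$ and $\beta_j=b_j/B_j$. They satisfy

$$
\alpha_{j+1}=\frac{A_j\alpha_j+B_j\beta_j}{A_j+B_j},\qquad\beta_{j+1}=\sqrt{\alpha_j\beta_j}.
$$

Both remain in $\mathcal D$, because $\mathcal D$ and $\log\mathcal D$ are convex. Indeed, $\log\mathcal D$ consists of the $s+\mathrm it$ with $|t|<\pi/2$ and $e^s+\frac{63}{64}e^{-s}\le2\cos t$.

Since $1\ge B_{j+1}/A_{j+1}\ge\sqrt{B_j/A_j}$, this ratio exceeds $0.9$ after $O(\log K')$ steps. At that point $\lambda_j=b_j/a_j$ satisfies $|1-\lambda_j|\le0.1+2/7<1/2$. From then on,

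$$
|1-\lambda_{j+1}|=\frac{|1-\lambda_j|^2}{|1+\sqrt{\lambda_j}|^2\,|1+\lambda_j|}\le|1-\lambda_j|^2 .
$$

Thus $|1-\lambda_J|\le\kappa$ for some $J=O(\log K')$ independent of $\varphi$. As $A_J\ge2^{-J}$ and $I$ is Lipschitz near $\mathcal D\times\mathcal D$, the three formulas give

$$
\frac{\varphi}{32}=-\frac{\pi}{2A_J}\operatorname{Im}\frac1{\alpha_J}+O(2^J\kappa).
$$

*Cost.* There are $O(\log K')$ root or reciprocal computations, each of length $O(\log K')$. After the first halving, every exact operation is $O(1)$-Lipschitz in a fixed neighborhood of its exact input, apart from the final multiplication by $1/A_J$. The total error is therefore $(K')^{O(1)}\kappa\le2^{-K}$ for large $C$. We store five complex numbers: $\alpha,\beta,w,v$ and one temporary. ∎

**The combination step.** Suppose a layer carries $e^{\mathrm i\varphi_{i1}}$ and $e^{\mathrm i\varphi_{i2}}$. Let $N_1,N_2$ be integers with $|N_1|+|N_2|\le M$, where $M\ge1$, and let $\delta\le1/2$. Rotate each family of $n$ angles so that it stays at distance at least $\pi/n$ from $\pi$. Apply Lemma A2 to one family at a time, with $K=n+\lceil\log_2(2M/\delta)\rceil$. The two spare registers hold the other family or the first result. Undoing the rotations gives approximations to representatives in $[-2\pi,2\pi]$.

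By Lemma A1(i), after $O(\log^2K)$ layers and with probability at least $1-\delta$, the network carries $t'$ with

$$
|t_i'|\le7M,\qquad\operatorname{dist}\big(t_i',\,N_1\varphi_{i1}+N_2\varphi_{i2}+2\pi\mathbb Z\big)\le\delta. \tag{5}
$$

### A.2 Proof of Theorem 1

Let $\delta=\epsilon/(C_1n)$ for a large constant $C_1$. Put $\tau_i=0$ if $y_i=1$, and $\tau_i=\pi$ otherwise. Call $t$ a *code of size $T$ and error $\eta$* if $|t_i|\le T$ and $\operatorname{dist}(t_i,\tau_i+2\pi\mathbb Z)\le\eta$ for all $i$. A code with error below 1 is nonconstant.

**Step 1: creating a code.** Take a unit vector $W_1$ for which the numbers $u_i=W_1^Tx_i$ are distinct, and set $\sigma_1=1$. Layer 1 carries

$$
t_i^0=\cos(\omega u_i)+\sin(\omega u_i).
$$

For $0\ne\xi\in\mathbb Z^n$, the analytic function $\omega\mapsto\sum_i\xi_it_i^0$ is not identically zero. Otherwise its even and odd parts would vanish, giving $\sum_i\xi_ie^{\mathrm i\omega u_i}\equiv0$. Hence the $t_i^0$ are almost surely linearly independent over $\mathbb Q$.

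Apply Lemma A1(ii) to $t^0$. The law of the phases $(\varphi_{i1},\varphi_{i2})_{i\le n}$ has Fourier coefficients

$$
\exp\Big(-\frac{(\xi_1\cdot t^0)^2+(\xi_2\cdot t^0)^2}{2Q^2}\Big).
$$

It therefore converges weakly to the uniform law on $\mathbb T^{2n}$ as $Q\to0$.

For an integer $k$, consider the open event that $k\varphi_{i1}+\varphi_{i2}$ is at distance less than $\delta$ from $\tau_i$ for every $i$. Under the uniform law, these events are pairwise independent and have probability $(\delta/\pi)^n$. By Chebyshev's inequality, with probability at least $1-\delta$ one of them occurs with $1\le k\le\lceil(\pi/\delta)^n/\delta\rceil$.

For small enough $Q$, the same holds for the actual phases with probability at least $1-2\delta$. The combination step gives a code of error $2\delta$ and size $T_0$, where $\log T_0=O(n\log(1/\delta))$.

**Step 2: shrinking the code.** Suppose the network carries a code $t$ of size $T\ge\delta^{-36}$. Apply Lemma A1(ii) with $Q=\lceil T^{2/3}\rceil$, and put $\gamma=\omega_1/\omega_2$. Dirichlet's theorem gives coprime integers $a,b$ with $1\le b\le Q$ and $|b\gamma-a|\le1/Q$.

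The variable $\gamma$ is Cauchy, so $k\gamma\bmod1$ has density at most 2 for every integer $k\ge1$. A union bound gives $\Pr(b\le\delta Q)\le4\delta$. Thus, with probability at least $1-7\delta$,

$$
b>\delta Q,\qquad|\omega_1|\le1/\delta,\qquad\delta\le|\omega_2|\le1/\delta .
$$

The numbers $N_1a/b$ with $0\le N_1<b$ run through all multiples of $1/b$ modulo 1, and $|N_1\gamma-N_1a/b|\le1/Q$. We can therefore choose integers $0\le N_1<b$ and $N_2$ with

$$
\Big|N_1\gamma+N_2-\frac Q{\omega_2}\Big|\le\frac2{\delta Q}.
$$

It follows that $|N_1|+|N_2|\le3Q/\delta^2$ and

$$
\Big|N_1\frac{\omega_1t_i}Q+N_2\frac{\omega_2t_i}Q-t_i\Big|\le\frac{2T}{(\delta Q)^2}\le\delta .
$$

By Eq. (5), we obtain a code of size $21Q/\delta^2\le T^{3/4}$, whose error has grown by at most $2\delta$.

Repeat with $T^{3/4}$ in place of $T$. After $O(\log n)$ rounds, the size is below $\delta^{-36}$ and the error is $O(\delta\log n)$. Each round takes $O(\log^2(n/\epsilon))$ layers.

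**Step 3: reading the code.** For a suitable $k=O(\log(1/\delta))$, the number $(1+\mathrm it_i/2^k)^{2^k}$ is within $\delta$ of $e^{\mathrm it_i}$. It is computed by $k$ squarings. Taking real parts, with probability at least $1-\delta$ the network carries $z$ with

$$
|z_i-y_i|=O(\delta\log n)\le\frac{\epsilon}{4\sqrt n}.
$$

Let $W_L$ be the normalized coefficient vector of $z$. As $\sigma_L\to\infty$, almost surely $\sigma_LHR_L\to Hzw^T$ for some $w\ne0$. Hence $\mathcal H_L$ tends to the squared correlation of $z$ and $y$. Since $\|Hy\|_2^2\ge2$, this is at least

$$
1-\|z-y\|_2^2/\|Hy\|_2^2>1-\epsilon .
$$

The nearest-center inequalities also hold strictly in the limit. So a large $\sigma_L$ gives I and II with probability at least $1-\delta$.

The total failure probability is $O(\delta\log n)\le\epsilon$, and the total depth is $O(\log^3(n/\epsilon))$. ∎

### A.3 Proof of Proposition 2

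Use the first layer of Step 1, and take $W_2=(1,1)^T/\sqrt2$. The second layer has phases $\omega't_i^0/(\sqrt2\sigma_2)$, where $\omega'\ne0$ almost surely. By Kronecker's theorem, these vectors are dense in $\mathbb T^n$ as $\sigma_2$ varies. The outputs can thus be made arbitrarily close to $(y_i,0)$, where Eq. (2) is continuous and equals 1. ∎

## Appendix B: Proof of Theorem 3

### B.1 Parameters and layer types

Here $|\cdot|$ denotes the maximum norm and its induced matrix norm, and $\|f\|=\sup_{\mathbb T^m}|f|$. Measure on $\mathbb T^m$ means uniform probability. Let $\Sigma(h)=\{\theta\in\mathbb C^m:|\operatorname{Im}\theta|\le h\}$. Put

$$
N=2^{C_0m^2L^2},\qquad D=(16N+1)^m,\qquad\Lambda=n^{c_1/(mL^2)},\qquad\delta=\Lambda^{-1/2},
$$

$$
\rho_j=\Lambda^{(2L+2)(L+3-j)}\qquad(0\le j\le L+1).
$$

We first fix a large integer $C_0$, then a small $c_1$, and finally the constant $c$ of the theorem. Since $\log D=O(m^3L^2)$, a small $c$ ensures $\Lambda\ge D^4$. The number $N$ exceeds all the fixed polynomials in $m$ and $L$ that appear below.

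Let $\theta_0\in\mathbb T^m$ consist of the angle of $x$ and $m-1$ independent uniform dummy angles. Pad each preactivation with zeros to dimension $2m$, and pad $\Omega_l$ with Gaussian columns. Adding constants to the phases does not change the affine span of their cosines and sines. We may therefore write $\theta_l=\Omega_lu_l$, where $u_l$ is an affine function of $(\cos\theta_{l-1},\sin\theta_{l-1})$. This function is known before $\Omega_l$ is drawn, and its constant term is ours to choose.

We will declare some layers to be *anchors*, starting with layer 0. If $a$ is the last anchor before $l$, then $u_l$ is an entire periodic function of $\theta_a$. Choose its constant term so that

$$
u_l=g_lG_l(\theta_a),\qquad\int_{\mathbb T^m}G_l=0,\qquad\|G_l\|=1,\qquad g_l>0 .
$$

If $u_l$ is constant, set $g_l=0$ and $G_l=0$.

The layers are grouped into *epochs*, and we maintain a *scale* $S$. Epoch 0 starts at layer 0, and epoch $j$ starts with $S=\rho_{j+1}$. Before $\Omega_l$ is drawn, we classify layer $l$:

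- It is **small** if $g_l<e^{-\Lambda S}$. Nothing changes.
- It is **moderate** if $e^{-\Lambda S}\le g_l\le e^{\Lambda S}$. It becomes an anchor, and $S$ is multiplied by $\Lambda^2$.
- It is **large** if $g_l>e^{\Lambda S}$. It becomes an anchor and starts the next epoch.

Throughout epoch $j$,

$$
\Lambda^8\le\rho_{j+1}\le S\le\rho_j/\Lambda^2. \tag{6}
$$

### B.2 Small layers

We use Khovanskii's theorem [12, Ch. 1] in the following form. Consider $k$ equations in $k$ real unknowns. Suppose they have degree at most 2 in the unknowns, the exponentials of $r$ linear forms, and the sines and cosines of $p$ linear forms. Then they have at most $2^{C(k+r+p)^2}$ nondegenerate solutions in the region where those $p$ forms lie in $(-\pi/2,\pi/2)$.

**Lemma B1.** *Let $l\le L+1$. Suppose all layers $b$ with $a<b<l$ are small at scale $S$ and have $|\Omega_b|\le\Lambda$. Let $f$ be a real affine function of $(\cos\theta_{l-1},\sin\theta_{l-1})$, viewed as a function of $\theta_a$, with $\|f\|\le1$. Then $|f|\le e^S$ on $\Sigma(1)$. Its Fourier partial sum $P$ over $|\xi|\le8N$ satisfies*

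$$
\|f-P\|\le e^{-10S},\qquad\|\nabla(f-P)\|\le e^{-10S}.
$$

*Proof.* Suppose first that $|\theta_b|\le1$ on $\Sigma(h+1)$ for all $a<b<l$. We claim that

$$
|f(\theta)|\le\exp\big(4N(m+\|\operatorname{Im}\theta\|_1)\big)\quad\text{on }\Sigma(h). \tag{7}
$$

Fix all coordinates of $\theta$ but one, call that coordinate $\zeta$, and put $z=e^{\mathrm i\zeta}$. Write $f=w$ as a system whose unknowns are the real and imaginary parts of $z$ and of the intermediate phases. After the equations containing $1/z$ are multiplied by $z$, the system has Khovanskii's form with $k+r+p=O(mL)$. Its triangular structure makes every simple root of $f=w$ a nondegenerate solution. Hence, for all but countably many $w$, there are at most $N$ roots per period in $|\operatorname{Im}\zeta|\le h+1$, all simple.

Let $M$ exceed the maximum of $|f|$ over real $\zeta$, and take such a $w$ with $|w|=M$. By Jensen's formula, the mean of $\log|f-w|$ over $\operatorname{Im}\zeta=\tau$ is piecewise linear in $\tau$. Its slope is zero near $\tau=0$ and changes by at most $N$ in total. Averaging over $|w|=M$ turns $\log|f-w|$ into $\log\max(|f|,M)$. Therefore

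$$
\frac1{2\pi}\int_0^{2\pi}\log^+\frac{|f(t+\mathrm i\tau)|}M\,dt\le N|\tau| .
$$

The integrand is subharmonic. Averaging it over a unit disc gives $\log^+(|f|/M)\le4N(|\tau|+1)$ for $|\tau|\le h$. Applying this to one coordinate after another proves Eq. (7).

Now apply Eq. (7) successively to the coordinates of $G_{a+1},G_{a+2},\dots$. By induction, for $a+j<l$,

$$
|\theta_{a+j}|\le\Lambda e^{-\Lambda S}e^{4Nm(S+L+1)}\le1\quad\text{on }\Sigma(S+L+1-j).
$$

So Eq. (7) holds for $f$ with $h=S$. This gives the bound on $\Sigma(1)$. Shifting the contour in a coordinate where $\xi$ is largest in modulus gives $|\hat f(\xi)|\le e^{4Nm-S|\xi|/2}$ for $|\xi|>8N$. Summing proves the last two bounds. ∎

### B.3 Moderate layers

Let $v=(1,16N+1,\dots,(16N+1)^{m-1})$, and let $\partial$ denote differentiation along $v$. The $D$ integers $\xi\cdot v$ with $\xi\in\mathbb Z^m$, $|\xi|\le8N$, are distinct, and $\|v\|_2\le D$. The closed orbits $s+\tau v$, $0\le\tau<2\pi$, partition $\mathbb T^m$. We measure their arcs in the parameter $\tau$.

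Let $F$ map the phases at the start of the current epoch to the phases at the current anchor. Call $F$ *$(S,\alpha)$-good* if:

(a) its Jacobian satisfies $|F'|\le e^S$ on $\Sigma(e^{-S})$;

(b) every real trigonometric polynomial $P$ with mean zero and frequencies $|\xi|\le8N$ satisfies $|\partial(P\circ F)|\ge e^{-S}\|P\|$ outside a set of measure at most $\alpha$.

**Lemma B2.** *Let $F$ be $(S,\alpha)$-good, let $f$ be as in Lemma B1, and put $U=f\circ F$. Then $|U'|\le2e^{2S}$ on $\Sigma(e^{-S}/2)$. If $f$ has mean zero and $\|f\|=1$, then $|\partial U|\ge e^{-2S}$ outside a set $E_U$ of measure at most $\alpha$, and*

$$
\operatorname{meas}\{s\notin E_U:|U(s)-t|\le\eta\}\le e^{9S}\eta\qquad(t\in\mathbb R,\ \eta>0). \tag{8}
$$

*Proof.* By (a), $F$ maps $\Sigma(e^{-S})$ into $\Sigma(1)$, so $|U|\le e^S$ there. Cauchy's estimates give the bound on $U'$, and also $\|\partial^2U\|\le e^{4S}$.

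If $f$ has mean zero and norm 1, its partial sum $P$ has mean zero and $\|P\|\ge1/2$. Outside the exceptional set of (b),

$$
|\partial U|\ge\tfrac12e^{-S}-mDe^{-9S}\ge e^{-2S}.
$$

Cut the orbits into equal arcs of length between $e^{-6S}/4$ and $e^{-6S}/2$. On an arc not contained in $E_U$, we have $|\partial U|\ge e^{-2S}/2$ throughout. So $|U-t|\le\eta$ holds on a fraction at most $16e^{8S}\eta$ of that arc. ∎

**Lemma B3.** *The identity is $(S,\delta)$-good at every scale $S$. Suppose $F$ is $(S,\alpha)$-good, the layers since the anchor are as in Lemma B1, and layer $l$ is moderate. With conditional probability at least $1-2\delta$, we have $|\Omega_l|\le\Lambda$ and the new map $\tilde F=g_l\Omega_l\,G_l\circ F$ is $(\Lambda^2S,\alpha+2\delta)$-good.*

*Proof.* Write $U=G_l\circ F$, and let $k$ be a coordinate in which $G_l$ has norm 1. Put $\chi_\xi=e^{\mathrm i\xi\cdot\tilde F}$, and form the Wronskian matrix

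$$
\mathcal M(s)=\big(\partial^j\chi_\xi(s)\big)_{0\le j<D,\ |\xi|\le8N}.
$$

*The determinant.* Fix $s\notin E_{U_k}$. Let $\lambda$ be the component of the $k$th column of $\Omega_l$ along $v/\|v\|_2$, and condition on the remaining Gaussian components. The quotient $\partial^j\chi_\xi/\chi_\xi$ is a polynomial in $\lambda$ of degree at most $j$. Its coefficient of $\lambda^j$ is

$$
\big(\mathrm ig_l\,\partial U_k\,(\xi\cdot v)/\|v\|_2\big)^j .
$$

By the Vandermonde formula, $|\det\mathcal M|$ is the modulus of a polynomial in $\lambda$ of degree $d_0=D(D-1)/2$. Its leading coefficient has modulus at least $(g_le^{-2S}/D)^{d_0}$. With probability at least $1-\delta^2$, the Gaussian $\lambda$ is at distance at least $\delta^2/d_0$ from every root. In that case

$$
|\det\mathcal M(s)|\ge e^{-D^2\Lambda S}. \tag{9}
$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$, Eq. (9) holds outside a set of measure $\alpha+\delta$. Also $\Pr(|\Omega_l|>\Lambda)\le2m^2/\Lambda\le\delta$. Assume both favorable events.

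*Derivative bounds.* Lemma B2 gives $|\tilde F'|\le2\Lambda e^{\Lambda S+2S}$ on $\Sigma(e^{-S}/2)$, which proves (a). It also gives $|\chi_\xi(s+\tau v)|\le e$ for real $s$ and complex $|\tau|\le e^{-2\Lambda S}$. Hence $\|\partial^j\chi_\xi\|\le e^{3D\Lambda S}$ for $j\le D$. Wherever Eq. (9) holds, the least singular value of $\mathcal M$ is therefore at least $e^{-5D^2\Lambda S}$.

*Property (b).* Normalize $P$ so that its coefficients have $\ell_1$ norm 1, which implies $\|P\|\le1$. At a point $s$ satisfying Eq. (9), apply $\mathcal M(s)$ to the coefficients of $P-P(\tilde F(s))$. The first entry of the result is zero, so for some $1\le j<D$,

$$
|\partial^j(P\circ\tilde F)(s)|\ge\beta:=e^{-6D^2\Lambda S}.
$$

Cut the orbits into equal arcs of length between $\beta^2/2$ and $\beta^2$. On the arc containing $s$, this derivative has modulus at least $\beta/2$.

We recall the standard sublevel estimate. If $|h^{(r)}|\ge b$ on an interval, then $\{|h|\le\eta\}$ has length at most $2r(\eta/b)^{1/r}$. It follows by taking the divided difference at $r+1$ points that split this set into equal lengths.

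Take $h=\partial(P\circ\tilde F)$ and $\eta=e^{-\Lambda^2S}$. If $j=1$, the sublevel set misses the arc. Otherwise apply the estimate with $r=j-1$. Since $\Lambda\ge D^4$, we have $2\eta/\beta\le\beta^{3D}$, so the sublevel set fills a fraction at most $4D\beta\le\delta$ of the arc. The arcs on which Eq. (9) fails everywhere have total measure at most $\alpha+\delta$. This proves (b).

For the identity, $|\det\mathcal M|\ge1$ everywhere and $\|\partial^j\chi_\xi\|\le D^D$ for $j\le D$. The same argument applies with $S/\Lambda^2$ in place of $S$. ∎

### B.4 Large layers

At a large layer, put $\kappa=e^{\Lambda S}/g_l<1$ and generate

$$
\Omega_l=\sqrt{1-\kappa^2}\,\Omega'+\kappa\,\Omega''
$$

from two fresh standard Gaussian matrices. Since $\kappa$ is known before the draw, this does not change the law of the network.

Declare *failure*, and stop classifying layers, if a small layer has $|\Omega_l|>\Lambda$, a moderate layer violates the conclusion of Lemma B3, or a large layer has $|\Omega''|>\Lambda$. Failure has probability at most $2L\delta$. Until it occurs, every anchor map is $(S,\alpha)$-good, where from now on $\alpha=(2L+1)\delta$.

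**A finite cover.** Let $\mathcal U$ be the set of all maps $U=G\circ F$ that can arise without failure, each tagged with its scale. Here $G$ is any vector of $2m$ functions as in Lemma B1, with mean zero and $\|G\|=1$. Each $U$ has a coordinate satisfying Eq. (8), and $E_U$ denotes its exceptional set.

Every $U$ is a composition of at most $L+1$ periodic entire maps bounded by $e^{\rho_0}$ on $\Sigma(1)$. These maps are $e^{\rho_0}$-Lipschitz on $\mathbb R^m$, and their Fourier coefficients are at most $e^{\rho_0-\|\xi\|_1}$. Put $K=(L+2)\rho_0$. Keeping the coefficients with $|\xi|\le2K$, rounded to accuracy $e^{-2K}$, determines each factor within $e^{-K}$. It thus determines $U$ within $e^{-\rho_0}/2$. This description takes $\Lambda^{O(mL^2)}$ bits, which is at most $\sqrt n$ for small $c_1$.

Consequently there is a fixed $\mathcal W\subset\mathcal U$, with $\log|\mathcal W|\le\sqrt n$, such that every $U\in\mathcal U$ is within $e^{-\rho_0}$ of some $V\in\mathcal W$ of the same scale. By Lemma B2, in epoch $j$,

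$$
|\vartheta-s|\le e^{-\rho_j}\quad\Longrightarrow\quad|U(\vartheta)-V(s)|\le3e^{2S-\rho_j}. \tag{10}
$$

For $n$ i.i.d. observations and any fixed family of at most $e^{2\sqrt n}$ events, Hoeffding's maximal inequality gives

$$
\mathbb E\max|\text{empirical frequency}-\text{probability}|\le2n^{-1/4}\le\delta. \tag{11}
$$

Let $\vartheta_i^j\in\mathbb T^m$ be the phase of sample $i$ at the start of epoch $j$. We compare it with a uniform point $s_i^j$. Call $i$ *lost in epoch $j$* if that epoch starts without failure and $|\vartheta_i^j-s_i^j|>e^{-\rho_j}$.

**Lemma B4.** *On an extended probability space there are sequences $s^j=(s_i^j)_{i\le n}$, for $0\le j\le L$, each i.i.d. uniform on $\mathbb T^m$. We have $s^0=\vartheta^0$, and $s^j$ is independent of $y$ for $j\ge1$. The expected fraction of samples lost in epoch $j$ is at most $j(\alpha+3\delta)$.*

*Proof.* We construct the sequences inductively. Whenever epoch $j$ starts, $s^j$ will depend only on the history up to its start and on auxiliary randomness. Later draws are therefore independent of it. Write $s=s^j$ and $\eta=e^{-\rho_{j+1}}/3$.

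Suppose epoch $j$ reaches a large layer $l$ with no earlier failure. With $U=G_l\circ F$,

$$
\vartheta_i^{j+1}=\sqrt{1-\kappa^2}\,g_l\Omega'U(\vartheta_i^j)+e^{\Lambda S}\Omega''U(\vartheta_i^j). \tag{12}
$$

Round the first term, modulo $2\pi$, to a point $b_i$ of a fixed grid with error at most $\eta$. Let $V\in\mathcal W$ approximate $U$, and put

$$
Z=(y,l,V,b_1,\dots,b_n).
$$

If no such layer occurs, let $Z$ record only $y$ and that fact, and draw $s^{j+1}$ independently. However large $g_l$ is, $Z$ takes at most $e^{2m\rho_{j+1}n}$ values. Given that the layer occurs, $\Omega''$ is standard Gaussian and independent of $(s,Z)$.

*Most samples remain spread out.* Let $p_i$ be the conditional density of $s_i$ given $(Z,s_{<i})$. The chain rule for mutual information gives

$$
\sum_i\mathbb E\log p_i(s_i)=I(s;Z)\le2m\rho_{j+1}n .
$$

The negative part of $\log p_i(s_i)$ has mean at most 1. By Markov's inequality, the event $p_i(s_i)>e^{\Lambda\rho_{j+1}/4}$ has probability at most $12m/\Lambda\le\delta$, averaged over $i$. By Eq. (11), the event $s_i\in E_V$ has average probability at most $\alpha+\delta$.

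Let $\nu_i$ be the conditional law of $s_i$ with these two sets removed. Its density is at most $e^{\Lambda S/4}$, and its expected missing mass averages at most $\alpha+2\delta$.

*The fresh draw makes them uniform.* Let $\mu_i$ be the image of $\nu_i$ under $t\mapsto b_i+e^{\Lambda S}\Omega''V(t)\in\mathbb T^m$. For $0\ne\xi\in\mathbb Z^m$,

$$
\mathbb E_{\Omega''}|\hat\mu_i(\xi)|^2=\iint\exp\Big(-\tfrac12e^{2\Lambda S}\|\xi\|_2^2\,\|V(t)-V(t')\|_2^2\Big)\,d\nu_i(t)\,d\nu_i(t').
$$

Split the integral according to whether $\|V(t)-V(t')\|_2\le e^{-\Lambda S/2}$. By Eq. (8), it is at most

$$
e^{\Lambda S/4+9S-\Lambda S/2}+\exp(-e^{\Lambda S}/2)\le e^{-\Lambda S/5}.
$$

Let $\zeta_i$ be independent noise, uniform on $[-\eta,\eta]^m$. Its density has squared $L^2$ norm $(\pi/\eta)^m\le e^{2mS}$. By Parseval's identity, convolving $\mu_i$ with this noise gives a density whose expected $L^2$ distance from its mean is at most $e^{mS-\Lambda S/10}\le\delta$.

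Now restore the missing mass, and set

$$
\tilde\vartheta_i=b_i+e^{\Lambda S}\Omega''V(s_i)+\zeta_i .
$$

Given $(Z,\Omega'',s_{<i})$ and the auxiliary variables of earlier samples, the law of $\tilde\vartheta_i$ is within total variation $\Delta_i$ of uniform. Setting $\Delta_i=0$ when the layer does not occur, we have $\frac1n\sum_i\mathbb E\Delta_i\le\alpha+3\delta$.

For $i=1,\dots,n$ in turn, maximally couple $\tilde\vartheta_i$ with a point $s_i^{j+1}$ that is uniform under this conditioning. These points are i.i.d. and independent of $Z$, hence of $y$.

Finally, suppose that $i$ was not lost in epoch $j$, that $s_i^{j+1}=\tilde\vartheta_i$, and that $|\Omega''|\le\Lambda$. Eqs. (6), (10) and (12) give

$$
|\vartheta_i^{j+1}-s_i^{j+1}|\le2\eta+3\Lambda e^{\Lambda S+2S-\rho_j}\le e^{-\rho_{j+1}} .
$$

So the expected lost fraction grows by at most $\alpha+3\delta$. ∎

### B.5 Proof of Part I

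Constant readouts are handled by Eq. (11). Suppose there is no failure, and let $j$ be the last epoch. Every other readout has the form

$$
f=\operatorname{sign}\big(U_1(\vartheta^j)-t\big),\qquad|t|\le1,\qquad U=(U_1,0,\dots,0)\in\mathcal U .
$$

Put $\eta=e^{-\rho_j/2}$. Let $V\in\mathcal W$ approximate $U$, and round $t$ to a multiple $t'$ of $\eta$. By Eq. (10), every correctly classified sample that is not lost satisfies

$$
y_i\big(V_1(s_i^j)-t'\big)\ge-2\eta .
$$

For each fixed $j$, the pairs $(s_i^j,y_i)$ are i.i.d., and there are at most $e^{2\sqrt n}$ events of this form. Thus Eq. (11) applies to them. For a fresh pair $(s,y)$ with the same law, Eq. (8) bounds the probability of the event by

$$
\Pr\big(y(U_1(s)-t)\ge-4\eta\big)\le\Pr\big(y(U_1(s)-t)>0\big)+\alpha+4\eta e^{9S}.
$$

The last term is at most $\delta$. If $j=0$, the first term on the right is at most ${\rm acc}(f)$. If $j\ge1$, it is at most $p_*$, because $s$ and $y$ are independent.

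Sum the expected lost fractions and sampling errors over all $j\le L$, and add the failure probability. The left side of Eq. (3) is at most

$$
O(L^3\delta)\le\Lambda^{-1/4}=n^{-c_1/(4mL^2)}.
$$

Taking $c\le c_1/4$ proves Part I. ∎

### B.6 Proof of Part II

Let $\gamma=\sup_f\frac1n\sum_iy_if(x_i)=2\sup_f\widehat{\rm acc}(f)-1$. Here ${\rm acc}(f)=p_*=1/2$, so Part I gives $\mathbb E\gamma\le2n^{-c/(mL^2)}$. It remains to show that $\mathcal H_L\le2\gamma$.

Let $\hat y$ be the projection of $Hy$ onto the column space of $HR_L$, and put $a=\|\hat y\|_2^2/n=\hat y^Ty/n$. Constant readouts show that the mean label has modulus at most $\gamma$. Since $\|HR_L\|_{\rm op}^2\le\|R_L^THR_L\|_F$, for $\gamma\le1/2$ we have

$$
\mathcal H_L\le\frac{\|\hat y\|_2^2}{\|Hy\|_2^2}\le\frac a{1-\gamma^2}\le\frac{4a}3 .
$$

The value $\hat y_i$ is an affine function of $\phi(x_i)$. Clipping it to $[-1,1]$ gives $\frac12\int_{-1}^1\operatorname{sign}(\hat y_i-t)\,dt$, an average of readouts. Clipping changes $\hat y_i$ by at most $\hat y_i^2/4$. Hence $a\le\gamma+a/4$, and so $\mathcal H_L\le16\gamma/9$. For $\gamma>1/2$, the bound $\mathcal H_L\le2\gamma$ is trivial. ∎
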